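# The Computational Price of Weak Labels from the Hardness of Noisy Parity

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many weak labels a polynomial-time learner needs in order to replace $m$ true labels. We answer the question for every label transition matrix $T$, assuming that learning parity with noise (LPN) is hard. The answer is governed by a depth $h(T)$ that is read off from the zero pattern of $T$. Under low-noise LPN, we construct classifiers that are efficiently learnable from $m$ true labels but require $\widetilde\Omega(m^{h(T)})$ weak labels. The bound applies to all polynomial-time algorithms, whatever loss or model they use, and a boosting algorithm shows that it is tight up to logarithmic factors. For infinite depth, constant-noise LPN rules out every polynomial bound. This case includes complementary labels, although their transition matrix is invertible. The depth is one exactly when the cross entropy has a lower-bounded correction, and the same condition decides whether efficient class-probability estimation always carries over to weak labels.

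## 1. Introduction

In weakly supervised classification, the learner sees a randomly corrupted version of each label. Examples are noisy labels (Natarajan et al., 2013), partial labels (Cour et al., 2011), and complementary labels (Ishida et al., 2017). All of them are described by a label transition matrix $T$, and a basic question is which matrices make learning possible.

Most answers come from the analysis of losses. If $T$ has a left inverse, any supervised loss can be corrected so that its expectation is unchanged (Cid-Sueiro, 2012; Patrini et al., 2017; van Rooyen & Williamson, 2018). For partial labels, a non-ambiguity condition makes empirical risk minimization succeed (Liu & Dietterich, 2014). For fixed $T$, these results suggest that weak labels cost only a constant factor in sample size. Corrected losses, however, can be unbounded from below, which harms training (Kiryo et al., 2017). Yoshida et al. (2021) characterized proper weak-label losses, gave a sufficient condition for lower-boundedness, and enforced it by generalized logit squeezing.

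These results do not say whether an *efficient* supervised learner has an efficient weakly supervised counterpart. For statistical-query learners and reconstructible $T$, it does (Kearns, 1998; Fotakis et al., 2021). For parities under symmetric noise, it is believed not to (Blum et al., 1993). The general case is harder to settle, because zeros in $T$ impose exact constraints on the true label, and such constraints can make noisy parity problems easy (Arora & Ge, 2011).

**Our contributions.** We prove lower bounds against all polynomial-time learners, for every $T$, from the hardness of binary LPN. If $T$ has finite depth $h$, then a class that is efficiently learnable from $m$ true labels can require $m^h$ weak labels, up to logarithmic factors (Theorem 6). If the depth is infinite, no polynomial number suffices (Theorem 7). An adaptation of martingale boosting shows that the exponent is sharp (Theorem 10).

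These results also give lower-boundedness a computational meaning. Under the same assumptions, weak labels cost a constant factor for every class when the cross entropy has a lower-bounded correction, and otherwise the worst-case cost is at least nearly quadratic. For class-probability estimation, the absence of such a correction can destroy efficiency altogether (Theorem 11).

## 2. Formulation

We fix notation in Section 2.1, describe the learning problem in Section 2.2, and state the hardness assumption in Section 2.3.

### 2.1 Notations

The true labels form a set $\mathcal Z$ of size $K\ge2$, and the weak labels form a finite set $\mathcal Y$. Constants may depend on $T$, and $\widetilde O,\widetilde\Omega$ hide polylogarithmic factors. For a vector $v$ over $\mathbb F_2$, $|v|$ is its Hamming weight. The all-ones vector is $\mathbf 1$. Throughout,
$$d=\max\{2,\lceil\log_2K\rceil\},\qquad r=(n+1)^d,$$
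where $n$ is the size parameter of the problem.

### 2.2 Weak Labels and Efficient Learners

The matrix $T$ is known, has entries $T_{yz}=p(y\mid z)$, and has no zero row. Let $\tau$ be its least positive entry, and let $S_y=\{z:T_{yz}>0\}$.

A class $\mathcal F$ contains, for each $n$, classifiers from binary strings of length $\mathrm{poly}(n)$ to $\mathcal Z$. Given a target $f\in\mathcal F$ and an instance distribution $P$, a *true example* is $(x,f(x))$ with $x\sim P$. A *weak example* is $(x,y)$, where $y$ is drawn from column $f(x)$ of $T$.

A learner *attains error* $\varepsilon$ if its output $g$ satisfies $\mathbb E\,P(g\ne f)\le\varepsilon$ for every $f$ and $P$. It is *efficient* if it outputs a circuit for $g$ in time $\mathrm{poly}(n,1/\varepsilon)$. The output need not belong to $\mathcal F$. In a *partial* class, each $f$ has its own domain, and $P$ is supported on that domain (Alon et al., 2021). Classes are total unless stated otherwise.

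### 2.3 Learning Parity with Noise

An LPN sample with secret $s\in\mathbb F_2^n$ is $(u,\langle u,s\rangle+\nu)$, where $u$ is uniform and $\nu\sim\mathrm{Ber}(\eta)$.

**Assumption LPN($\eta$).** For uniform $s$, no polynomial-size circuit family distinguishes polynomially many such samples from uniform strings with advantage $1/10$ for all large $n$.

The assumption is standard for constant $\eta$ (Blum et al., 1993) and for $\eta=n^{-1/2}$ (Alekhnovich, 2003). It is also used with $\eta=(\log n)^2/n$ (Brakerski et al., 2019), where the best known attacks take quasi-polynomial time. Since noise can be added, hardness at one rate implies hardness at larger rates.

## 3. Depth of a Label Transition Matrix

A class $z$ is *isolated* in a set $\Lambda\subseteq\mathcal Z$ if $S_y\cap\Lambda=\{z\}$ for some $y$. It is *anchored* if it is isolated in $\mathcal Z$. The following process is the peeling decoder for erasure codes (Luby et al., 2001), with one class protected.

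**Definition 1.** Fix $a\in\mathcal Z$ and put $\Lambda_0=\mathcal Z$. In round $j$, obtain $\Lambda_j$ by deleting from $\Lambda_{j-1}$ every class other than $a$ that is isolated in $\Lambda_{j-1}$. Let $h_a$ be the first $j$ with $\Lambda_j=\{a\}$, or $\infty$ if there is none. The *depth* of $T$ is $h(T)=\max_a h_a$.

**Example 2 (Two annotators).** Appendix B of Yoshida et al. (2021) considers three classes and two annotators, who recognize Class 1 and Class 2, respectively. The sets $S_y$ are $\{1\},\{2,3\},\{2\},\{1,3\}$, and the depth is 2.

**Example 3 (Threshold labels).** Let $\mathcal Z=\{1,\dots,K\}$, and let the annotator report a random threshold $j$ and whether $z\le j$. Only the least and greatest elements of a set are isolated in it. The depth is $K-1$, the largest finite value.

**Example 4 (Complementary labels).** For $K\ge3$ and $T=(\mathbf 1\mathbf 1^{\mathsf T}-I)/(K-1)$, no class is anchored. The depth is infinite, although $T$ is both invertible and non-ambiguous.

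Depth one has an interpretation in terms of losses. A *correction* of a loss $l$ is a weak-label loss $l_{\mathrm W}$ such that $\sum_yT_{yz}l_{\mathrm W}(q,y)=l(q,z)$ for all $z$ and all strictly positive probability vectors $q$.

**Proposition 5.** *The following are equivalent.*

1. *$h(T)=1$.*
2. *$T$ has a left inverse with nonnegative entries.*
3. *The cross entropy $l(q,z)=-\log q_z$ has a lower-bounded correction.*

See Appendix A.1 for a proof. There is no conflict with generalized logit squeezing, which obtains a lower bound by changing $l$.

## 4. Lower Bounds for All Efficient Learners

### 4.1 Main Theorems

**Theorem 6.** *Suppose that $h=h(T)$ is finite. Let $\eta=\eta(n)$ be efficiently computable, with $\eta\to0$ and $\eta n\to\infty$, and assume LPN($\eta$). There are a constant $c_T>0$ and a class of classifiers computed by polynomial-size circuits with the following properties.*

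1. *An efficient learner attains error $\varepsilon$ from $\lceil4Kr/\varepsilon\rceil$ true examples.*
2. *No efficient learner attains error $1/4$ from at most $c_T\eta^{-dh}$ weak examples.*

Let $m=400Kr=\Theta(n^d)$, which suffices for error $1/100$ with true labels. For $\eta=(\log n)^2/n$, the lower bound is
$$\Omega\big(m^h/(\log m)^{2dh}\big).$$
Under the weaker assumption with $\eta=n^{-\gamma}$ and $0<\gamma<1$, it is $\Omega(m^{\gamma h})$.

**Theorem 7.** *Suppose that $h(T)=\infty$, and assume LPN($\eta$) for every constant $\eta\in(0,1/2)$.*

1. *For every constant $c$, there is a class with Property 1 of Theorem 6 for which no efficient learner attains error $1/4$ from at most $m^c$ weak examples.*
2. *There is a single partial class that is efficiently learnable from true examples, but for which no efficient learner attains error $1/4$ from weak examples.*

Both theorems are proved in Appendix A.4. The obstruction is purely computational, since under our hard distributions one instance determines the target.

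We now compare these theorems with earlier lower bounds. Decatur et al. (1999) and Servedio (2000) used cryptography to obtain polynomial gaps between computational and statistical sample complexity, and Blanc et al. (2025) used it to separate two adversarial noise models. Those works do not treat general transition matrices. Yi et al. (2016) proved a gap for flipped labels in an oracle model, and Diakonikolas et al. (2025) proved statistical-query lower bounds for linear classifiers under certain singular matrices. Theorems 6 and 7 cover every $T$ and restrict the learner only through its running time.

### 4.2 Construction

The idea is to let each class forbid one noise pattern. Examples from a single class then satisfy a polynomial equation that reveals a secret, while a very small admixture of another class hides it.

Fix $a$ with $h_a=h(T)$, distinct vectors $p_z\in\mathbb F_2^d$ for $z\in\mathcal Z$, and a secret $s\in\mathbb F_2^n$. We use four objects.

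- A *table* for $z$ is a list of $2^d$ pairs in $\mathbb F_2^d\times\mathbb F_2^d$. One pair, at a uniformly random position, is $(0,p_z)$. The others are independent and uniform among pairs with nonzero first entry.
- An *encryption* of a bit $\mu$ is $(B',B's+\nu+\mu\mathbf 1)$, where $B'\in\mathbb F_2^{n\times n}$ is uniform and $\nu\sim\mathrm{Ber}(\eta)^n$. Given $s$, it is decrypted by majority vote.
- A *record* for $z$ is $(A,\beta,C)$. Here $A\in\mathbb F_2^{d\times n}$ is uniform, $\beta=As+e$, and $C$ is a bitwise encryption of a fresh table for $z$. The noise $e$ is uniform on $\mathbb F_2^d\setminus\{p_z\}$ if $z\ne a$, and uniform on $\mathbb F_2^d$ if $z=a$.
- A *hint* is a batch $(B,\kappa)$ of $L=10n$ LPN samples with secret $s$.

Let $\mathrm{Dec}_s$ map a record to the class in its decrypted table, or to $a$ if that table is malformed. A *database* $H$ consists of a hint and $N$ records. Define $f_{H,s}$ to map $(H,i)$ to $\mathrm{Dec}_s$ of the $i$th record, and every other string to $a$.

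A supervised learner must work for every distribution, so it must find $s$ from an adversarially chosen set of records. The first lemma provides this. It starts from the linearization of Arora and Ge (2011). Put $t=\lceil3\log_2N\rceil+4d$.

**Lemma 8.** *Let $\eta\le1/(40d)$. There is a property of pairs $(H,s)$, called regularity, for which the following hold.*

1. *Suppose that $\eta n\to\infty$ and $n\le N\le\mathrm{poly}(n)$. Generate $s$, the hint, and $N$ records for independently drawn classes. With probability $1-o(1)$, $(H,s)$ is regular and every record decrypts to its class.*
2. *If $(H,s)$ is regular, then $s$ can be found from the hint, a class $b\ne a$, and any $2r$ distinct records that decrypt to $b$. With failure probability $\delta$, the running time is $\mathrm{poly}(n,t)\,e^{40\eta t}\log(2/\delta)$.*

The second lemma is the source of the sharp exponent. Adding independent noise to LPN samples cannot make one pattern much rarer than $\eta$ times the probability of a neighboring pattern. A random change of basis lets us reach $\eta^d$.

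**Lemma 9.** *Let $\eta\le1/(40d)$ and $p\in\mathbb F_2^d$. Let $\mu$ be a distribution on $\mathbb F_2^d$ with $\mu(p)\le1/3$ and $\mu(e)\ge2^{-d-1}$ for all $e\ne p$. There is a random pair $(w,G)$, with $w\in\mathbb F_2^d$ and $G$ invertible, such that for an independent $\nu\sim\mathrm{Ber}(\eta)^d$:*

- *$w+G\nu$ has law $\mu$ if $\mu(p)\ge\eta^d$;*
- *its law is within total variation distance $\eta^d$ of $\mu$ otherwise.*

See Appendices A.2 and A.3 for proofs. Golowich et al. (2024) gave a related reduction for batches with weakly dependent noise.

One difficulty remains. A reduction from LPN does not know the noise, and therefore does not know the class that it must encrypt. We resolve this by making the table an affine function of $s$ and using the key-dependent encryption of Applebaum et al. (2009). The table is a randomized encoding (Ishai & Kushilevitz, 2000), and this way of combining the two tools follows Applebaum (2011).

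## 5. Tightness of the Exponent

To show that Theorem 6 is sharp, we run martingale boosting (Long & Servedio, 2005) for all pairs of weak labels at once. No hardness assumption is needed.

**Theorem 10.** *Suppose that $h=h(T)$ is finite and that an efficient learner attains error $1/100$ for a class from $m$ true examples. Then an efficient learner attains error $\varepsilon$ from $\widetilde O(m^h/\varepsilon)$ weak examples.*

The proof is in Appendix A.5 and also applies to partial classes. Under LPN($(\log n)^2/n$), the worst-case price of weak labels is thus $m^{h(T)}$, up to logarithmic factors. It is quadratic in Example 2, has exponent $K-1$ in Example 3, and exceeds every polynomial in Example 4.

## 6. Class-Probability Estimation

We now allow stochastic true labels. A class of conditional distributions $p(\cdot\mid x)$ is *efficiently estimable* if, for every member and every instance distribution, an algorithm outputs $q$ with $\mathbb E\|q(\cdot\mid x)-p(\cdot\mid x)\|_1\le\varepsilon$ in time $\mathrm{poly}(n,1/\varepsilon)$. For this task, the intermediate exponents disappear.

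**Theorem 11.** *Assume LPN($\eta$) for every constant $\eta\in(0,1/2)$. Every class that is efficiently estimable from true labels is efficiently estimable from weak labels if and only if the cross entropy has a lower-bounded correction.*

See Appendix A.6 for a proof.

## 7. Conclusion

We have determined, under LPN, the worst-case number of weak labels that an efficient learner needs in place of $m$ true labels. Reconstructibility and non-ambiguity do not control this number. It is controlled by the depth, which equals one precisely when the cross entropy has a lower-bounded correction.

Our results treat $T$ as fixed, and the hard classes are constructed for the purpose. The exact exponent uses LPN with very low noise. For infinite depth, our separation of polynomial from super-polynomial *time* uses a partial class. We have not obtained that separation for total classes from LPN alone.

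## Appendix A. Proofs Omitted in Main Text

### A.1 Proposition 5

The depth is one exactly when every class $z$ has a label $y_z$ with $S_{y_z}=\{z\}$. In that case, setting $R_{zy_z}=1/T_{y_zz}$ and all other entries to zero gives a nonnegative left inverse. Given any nonnegative left inverse $R$, the loss $-\sum_zR_{zy}\log q_z$ is a nonnegative correction.

Conversely, suppose that $b$ is not anchored and that $l_{\mathrm W}$ is a lower-bounded correction. Let $q_b\to0$ with the other coordinates equal. For $z\ne b$, the average $\sum_yT_{yz}l_{\mathrm W}(q,y)=-\log q_z$ stays bounded. Every $S_y$ contains some $z\ne b$, so every $l_{\mathrm W}(q,y)$ stays bounded above. Their average $-\log q_b$ is then bounded, a contradiction. ∎

### A.2 Lemma 8

**Linearization.** Put $\hat s=(s,1)$. For a record $(A,\beta,C)$ and a class $b\ne a$, define a tuple $u=(u_1,\dots,u_d)$ by
$$u_j=(A_j,\ \beta_j+(p_b)_j+1)\in\mathbb F_2^{n+1},$$
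where $A_j$ is row $j$ of $A$. Then $\prod_j\langle u_j,\hat s\rangle=1$ exactly when $\beta+As=p_b$.

For a set $I$ of records, let $W_I$ be the span of their tensors $u_1\otimes\dots\otimes u_d$. Its dimension is at most $r$. Let $Z_I$ be the set of all tuples whose tensor lies in $W_I$. For $u\in Z_I$, the *$j$th fiber* is the subspace of vectors that can replace $u_j$ without leaving $Z_I$. Call a fiber *thin* if its codimension exceeds $t$.

A *sweep* from $u$ replaces $u_1,\dots,u_d$ in turn, each by a uniform element of the corresponding fiber of the current tuple. Call $u\in Z_I$ *poor* if a sweep from it meets a thin fiber with probability greater than $2^{-d-1}$.

Each replacement preserves the uniform distribution on $Z_I$. For each $j$, the tuples of $Z_I$ with a thin $j$th fiber make up at most a $2^{-t}$ fraction of all tuples, as is seen by fixing the other coordinates. By Markov's inequality, poor tuples make up at most a $d2^{d+1-t}$ fraction. Dropping the $d$ last bits, the fraction of matrices $A$ that occur in a poor tuple is at most
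$$d\,2^{2d+1-t}\le N^{-3}.\tag{1}$$

**Regularity.** We call $(H,s)$ regular if the following hold.

- (R1) $|Bv|\ge L/4$ for all $v\ne0$, and $|\kappa+Bs|\le2\eta L$.
- (R2) A record that decrypts to $b\ne a$ has $\beta+As\ne p_b$.
- (R3) For each $b\ne a$, every set $I$ of $2r$ records contains one whose tuple is not poor in $Z_I$.

**Part 1.** Condition (R1) fails with probability at most $2^ne^{-L/8}+e^{-\eta L/3}=o(1)$. Some decryption fails with probability at most $Ne^{-\Omega(n)}$, and otherwise (R2) holds.

If (R3) fails for $I$, choose $J\subset I$ of size $r$ with $W_J=W_I$. The remaining $r$ records have tuples that are poor in $Z_J$. For fixed $b$ and fixed index sets, their matrices $A$ are uniform and independent of the records in $J$. By (1) and a union bound, (R3) fails with probability at most $KN^{2r}N^{-3r}=o(1)$.

**Part 2.** Let $I$ be the given records. By (R2), $\hat s^{\otimes d}$ annihilates $W_I$. Hence no tuple in $Z_I$ has $\langle u_j,\hat s\rangle=1$ for all $j$.

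Whenever a fiber is not contained in $\hat s^\perp$, the new coordinate has inner product 1 with $\hat s$ with probability $1/2$. This cannot happen at all $d$ steps, so a sweep meets a fiber contained in $\hat s^\perp$ with probability at least $2^{-d}$. If the starting tuple is not poor, then with probability at least $2^{-d-1}$ the sweep meets such a fiber that is not thin. The annihilator of this fiber contains $\hat s$. Its projection onto the first $n$ coordinates is a subspace $U\ni s$ of dimension at most $t$.

We finish by information-set decoding (Prange, 1962). Choose $10t$ rows of the hint independently and solve the resulting equations within $U$. All chosen rows are noise-free with probability at least $(1-2\eta)^{10t}\ge e^{-40\eta t}$. Conditioned on this, each row is nonzero on a given nonzero vector with probability at least $1/4-2\eta\ge1/5$. The solution is therefore unique, and equal to $s$, except with probability $2^t(4/5)^{10t}\le1/2$.

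By (R1), a candidate $s'$ equals $s$ exactly when $|\kappa+Bs'|<L/8$. The algorithm sweeps from each of the $2r$ tuples, tries decoding at every fiber that is not thin, and checks each candidate. Repeating this $O(e^{40\eta t}\log(2/\delta))$ times suffices. All steps are linear algebra in dimension $\mathrm{poly}(n,t)$. ∎

### A.3 Lemma 9

If $\mu(p)<\eta^d$, raise it to $\eta^d$ and scale the other probabilities down. This changes $\mu$ by at most $\eta^d$. We may thus assume $\eta^d\le\mu(p)\le1/3$ and $\mu(e)\ge2^{-d-2}$ for $e\ne p$. Put
$$\alpha=(1-\eta)^d,\qquad \xi=\frac{1-\alpha-\eta^d}{2^d-2},\qquad \xi'=\frac{1-\alpha}{2^d-1}.$$
Then $\alpha>1/2$ and $\xi,\xi'\le2^{-d-2}$.

For $w\ne p$, choose $G$ uniformly among invertible matrices with $G\mathbf 1=w+p$. Then $w+G\nu$ equals $w$ with probability $\alpha$ and equals $p$ with probability $\eta^d$. By symmetry, it equals each other point with probability $\xi$.

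For $w=p$, choose a uniform invertible $G$. Then $w+G\nu$ equals $p$ with probability $\alpha$ and each other point with probability $\xi'$.

Give $w=p$ and $w\ne p$ the respective weights
$$\lambda=\frac{\mu(p)-\eta^d}{\alpha-\eta^d},\qquad \lambda_w=\frac{\mu(w)-(1-\lambda)\xi-\lambda\xi'}{\alpha-\xi}.$$
These are nonnegative, and direct summation gives $\sum_{w\ne p}\lambda_w=1-\lambda$. The mixture has mass $\lambda\alpha+(1-\lambda)\eta^d=\mu(p)$ at $p$. At $e\ne p$, it has mass $\lambda\xi'+\lambda_e(\alpha-\xi)+(1-\lambda)\xi=\mu(e)$. ∎

### A.4 Theorems 6 and 7

**The classes.** For Theorem 6, take $N=n^{2dh+1}$ and the class of all $f_{H,s}$ with $(H,s)$ regular. For Theorem 7(1), do the same with a small constant $\eta$ and $N=n^{\lceil2cd\rceil+1}$.

For Theorem 7(2), let $k$ range over $40d\le k\le n$, and put $\eta=1/k$ and $N=n^k$. Each regular $(H,s)$ defines a partial classifier. Its domain consists of the triples $(k,\text{hint},\text{record})$ with the record taken from $H$, and its value is $\mathrm{Dec}_s$ of the record. These instances have length $O(n^2)$.

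In all three cases, $\eta t=O(\log n)$. The algorithm of Lemma 8 thus runs in polynomial time, with an exponent independent of $k$ in the last case.

**Learning from true examples.** Draw $m'=\lceil4Kr/\varepsilon\rceil$ examples. If $2r$ distinct instances share a label $b\ne a$, find $s$ with failure probability $\varepsilon/2$ and output the target. Otherwise, memorize the sample and predict $a$ elsewhere.

In the second case, the sample has fewer than $2Kr$ distinct instances with labels other than $a$. An error requires the test point to be a new such instance. Among $m'+1$ exchangeable examples, at most $2Kr$ can play the role of the test point in this event. Its probability is therefore at most $2Kr/(m'+1)\le\varepsilon/2$.

**The hard distribution.** Suppose that an efficient learner attains error $1/4$ from $M$ weak examples, contrary to the claim under consideration. For Theorem 7(2), $M$ is a fixed polynomial in $n$, and we choose a sufficiently large constant $k$. In every case, $(M+1)^2/N\to0$.

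We define a class prior $\pi$ by normalizing weights $\omega$.

- If $h$ is finite, let $\ell(z)$ be the round in which $z\ne a$ is deleted. Put $\theta=2^{d+1}\eta^d/\tau$, $\omega_a=1$, and $\omega_z=\theta^{h-\ell(z)}$. For large $n$, we have $\theta\le1$.
- If $h=\infty$, let $\omega$ be the indicator of the set $\Lambda$ at which peeling stops, so that $|\Lambda|\ge2$. Take $\eta$ small enough that $\eta^d\le\tau2^{-d-1}$.

In both cases, two classes have the largest weight, so $\max_z\pi_z\le1/2$.

Generate $s$ and $H$ with classes $z_1,\dots,z_N$ drawn independently from $\pi$, and let $P$ be uniform on the $N$ instances. Draw $M$ training indices and a test index $i_0$. They are distinct with probability $1-o(1)$. By Lemma 8, the learner's prediction $\hat z$ equals $z_{i_0}$ with probability at least $3/4-o(1)$.

**The noise given a weak label.** Assign a blank label to each record outside the training set. Let $\pi(\cdot\mid y)$ be the class posterior, which is $\pi$ for a blank label. Let $\mu_y$ be the conditional law of the noise $e$. Then $\mu_y(e)\le1/3$ everywhere, and
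$$\mu_y(p_b)\ge2^{-d}\big(1-\pi(b\mid y)\big)\quad(b\ne a),$$
while all other points have mass at least $2^{-d}$.

At most one class $b\ne a$ has $\pi(b\mid y)>1/2$. If none does, Lemma 9 reproduces $\mu_y$ exactly, with any $p$. Otherwise, apply it with $p=p_b$. There are three cases.

1. If $h=\infty$, then $b$ is not isolated in $\Lambda$. Thus $S_y$ contains another class of $\Lambda$, and $1-\pi(b\mid y)\ge\tau/2$. Hence $\mu_y(p_b)\ge\eta^d$.
2. If $h$ is finite and $\ell(b)\ge2$, then $b$ is not isolated in $\Lambda_{\ell(b)-2}$. Thus $S_y$ contains a class $b'\ne b$ with $\omega_{b'}\ge\theta\omega_b$. Hence $1-\pi(b\mid y)\ge\tau\theta/2$, and again $\mu_y(p_b)\ge\eta^d$.
3. If $h$ is finite and $\ell(b)=1$, the error in Lemma 9 is at most $\eta^d$. Labels of this kind have total probability at most $2\sum_{\ell(b)=1}\pi_b\le2K\theta^{h-1}$.

The total error over all records is zero for $h=\infty$ and at most $2KM\theta^{h-1}\eta^d$ otherwise. The latter is at most $1/100$ when $M\le c_T\eta^{-dh}$, where
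$$c_T=\frac{(\tau2^{-d-1})^{h-1}}{200K}.$$

**The reduction.** We are given samples that are either LPN samples or uniform. Use $L$ of them as the hint. Choose distinct training and test indices, draw the training labels from $T\pi$, and leave the other labels blank. Build each record, with label $y$, from fresh samples in three steps.

*Step 1.* Draw $(w,G)$ from Lemma 9 for $\mu_y$. Take $d$ samples $(A_0,\beta_0)$, and set $A=GA_0$ and $\beta=G\beta_0+w$. In the LPN case, $e=\beta+As=w+G\nu$, and $A$ is uniform and independent of $(y,w,G,\nu)$.

*Step 2.* For every $v\in\mathbb F_2^d$, independently draw a class $g(v)$ from the posterior given $y$ and noise $v$. Choose it arbitrarily if the conditioning event has probability zero. Define the class of the record to be $z=g(e)$, which the reduction does not know.

Independently for each $v$, draw a uniform invertible matrix $Q_v$ and a uniform matrix $Q'_v$. Consider the pairs
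$$\big(Q_v(e+v),\ p_{g(v)}+Q'_v(e+v)\big),\qquad v\in\mathbb F_2^d,$$
in a uniformly random order. The pair for $v=e$ is $(0,p_z)$. The others are independent and uniform with nonzero first entry. Conditioned on everything chosen earlier, this list is therefore a fresh table for $z$.

*Step 3.* Since $e=\beta+As$, each bit of this table has the form $\langle u,s\rangle+\gamma$ with $u$ and $\gamma$ known to the reduction. Take $n$ fresh samples $(B'',\kappa'')$ and output
$$(B''+\mathbf 1u^{\mathsf T},\ \kappa''+\gamma\mathbf 1).$$
In the LPN case, this is distributed exactly as a fresh encryption of that bit.

Run the learner, and accept if $\hat z$ equals $\tilde z=g(w)$ for the test record. The sampling probabilities can be hardwired to $n$ bits, at a cost of $o(1)$. The reduction has polynomial size.

In the LPN case, the simulation is within total variation distance $1/100+o(1)$ of the experiment above. Moreover, $\tilde z=z_{i_0}$ whenever the test record has $\nu=0$, which fails with probability at most $d\eta\le1/40$. The acceptance probability is thus at least
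$$3/4-1/100-1/40-o(1).$$

In the uniform case, every record is uniform and independent of the choices $(w,G,g)$. Hence $\hat z$ is independent of $\tilde z$. The law of $\tilde z$ is the same in both cases and is within $1/40$ of $\pi$, so the acceptance probability is at most $1/2+1/40$. The advantage exceeds $1/10$ for large $n$, contradicting LPN($\eta$). ∎

### A.5 Theorem 10

Let $\mathcal A$ be the supervised learner, stopped at its time bound on all inputs. For a small $\phi>0$ chosen below, put
$$k=\lceil2\log_{4/3}(4/\phi)\rceil,\qquad V=(k+2)^{|\mathcal Y|^2},\qquad \Gamma=\log(2V/\varepsilon).$$

**The branching program.** A state $\sigma$ has a counter $\sigma_{yy'}$ for each ordered pair of distinct weak labels. Every instance starts at zero. A nonterminal state carries a pair $(y,y')$ and a test set $E$. It increments $\sigma_{yy'}$ if $x\in E$, and $\sigma_{y'y}$ otherwise. We use a pair only when $\sigma_{yy'}+\sigma_{y'y}\le k$, so there are at most $V$ states.

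Let $X_\sigma$ be the set of instances that reach $\sigma$. Let $w_\sigma(y)$ be the probability that an example lies in $X_\sigma$ and has label $y$.

Process the states in increasing order of their counter sums. At each state, draw $Cm\Gamma/\phi$ fresh examples, for a large constant $C$, and form empirical estimates $\hat w_\sigma(y)$. Call $y$ *frequent* if $\hat w_\sigma(y)\ge\phi/2$.

For each usable pair $(y,y')$ of frequent labels and each pair of distinct classes $(z,z')$, perform $\Theta(\Gamma)$ independent trials. A trial gives $\mathcal A$ a sample of size $m$ from $X_\sigma$. Each example is, by a fair coin, a $y$-example labeled $z$ or a $y'$-example labeled $z'$. Let $E$ be the set on which the output predicts $z$.

Using $\Theta(\Gamma)$ held-out examples of each label, estimate
$$\Pr(x\notin E\mid X_\sigma,y)\quad\text{and}\quad\Pr(x\in E\mid X_\sigma,y').\tag{2}$$
Accept $E$ if both estimates are at most $1/5$. Use any accepted test. If there is none, make $\sigma$ a leaf, labeled by a class $\hat z$ that minimizes the score $\sum_{y:\hat z\notin S_y}\hat w_\sigma(y)$.

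**Sampling guarantees.** Call $z$ *pure* at $\sigma$ if some $y$ has $w_\sigma(y)\ge\phi$ and
$$\Pr(f(x)\ne z\mid X_\sigma,y)\le1/(20m).$$
Suppose that distinct $z,z'$ are pure through $y,y'$. Except with probability $1/20$, the corresponding trial can be coupled to a correctly labeled sample from the equal mixture of the two classes in $X_\sigma$. By Markov's inequality, $\mathcal A$ has error at most $1/25$ on this mixture with probability at least $3/4$. Thus, with probability at least $1/2$, both quantities in (2) are at most $2/25+1/20<3/20$.

By Chernoff and union bounds, the following hold at all states with probability at least $1-\varepsilon/2$.

- (a) $|\hat w_\sigma(y)-w_\sigma(y)|\le w_\sigma(y)/4+\phi/8$. In particular, labels of mass at least $\phi$ are frequent, and frequent labels have mass at least $\phi/4$.
- (b) Every accepted test has both quantities in (2) at most $1/4$.
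- (c) If two classes are pure through a usable pair, some test is accepted.

Assume this event from now on.

**Frequent pairs are always usable.** Fix $y,y'$, and write $i=\sigma_{yy'}$ and $j=\sigma_{y'y}$. Consider the sum of $w_\sigma(y)(2/3)^i2^j$ over states with a given counter sum. It does not increase from one layer to the next, by (b) and the identity $\frac34\cdot\frac23+\frac14\cdot2=1$. Hence every term is at most one.

Multiplying by the symmetric bound for $y'$ gives
$$w_\sigma(y)w_\sigma(y')\le(3/4)^{i+j}.$$
If both labels are frequent, then $i+j\le k$. By (c), every leaf has at most one pure class.

**Error at a leaf.** Let $a$ be the pure class, or any class if there is none, and run the peeling process that protects $a$. Put $\pi_z=P(X_\sigma\cap f^{-1}(z))$ and $\rho_j=\sum_{z\notin\Lambda_j}\pi_z$.

Suppose that $z$ is deleted in round $j$ by the label $y$. Classes other than $z$ contribute at most $\rho_{j-1}$ to $w_\sigma(y)$. Since $z$ is not pure,
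$$\tau\pi_z\le w_\sigma(y)\le\max\{\phi,20m\rho_{j-1}\}.$$
Starting from $\rho_0=0$, induction gives
$$\sum_{z\ne a}\pi_z\le\rho:=(K/\tau)\,\phi\,(20mK/\tau)^{h-1}.$$

If $\hat z=a$, the leaf contributes error at most $\rho$. Otherwise, the peeling process that protects $\hat z$ deletes $a$, so some $S_y$ contains $a$ but not $\hat z$. By (a), the score of $\hat z$ is at least $3\tau\pi_a/4-\phi/8$, while that of $a$ is $O(\rho)$. Hence $\pi_a=O(\rho)$, and the leaf again contributes $O(\rho)$.

The total error is $O(V\phi m^{h-1})$. Since $V$ is polylogarithmic in $1/\phi$, we can make this at most $\varepsilon/2$ with $1/\phi=\widetilde O(m^{h-1}/\varepsilon)$. The number of examples is $O(Vm\Gamma/\phi)=\widetilde O(m^h/\varepsilon)$, and the running time is polynomial. ∎

### A.6 Theorem 11

By Proposition 5, a lower-bounded correction exists exactly when every class is anchored. In that case, on seeing the anchor $y_z$, keep $(x,z)$ with probability $\tau/T_{y_zz}$, and discard all other examples. Every underlying true example is kept with probability $\tau$, so any supervised estimator can be simulated.

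Now suppose that $b$ is not anchored. For $x=(u,\beta)\in\mathbb F_2^{n+1}$, put $e(x)=\beta+\langle u,s\rangle$. Let $p_s(\cdot\mid x)$ be uniform on $\mathcal Z$ if $e(x)=0$, and uniform on $\mathcal Z\setminus\{b\}$ otherwise.

Given $m$ true examples, let $U$ be the span of the instances labeled $b$. Use the first distribution on $U$ and the second elsewhere. Among $m+1$ examples, at most $n$ are labeled $b$ and lie outside the span of the other such examples. By exchangeability,
$$\Pr(e(x)=0,\ x\notin U)=K\Pr(z=b,\ x\notin U)\le\frac{Kn}{m+1}.$$
Thus the class is efficiently estimable from true labels.

For weak labels, take $x$ uniform. Every $S_y$ contains a class other than $b$, so both values of $e$ have conditional probability at least $\tau/(2K)$ given $y$. Let $\eta=\tau/(4K)$. Conditioned on $y$, the bit $e$ then has the law of $\nu+w$, where $\nu\sim\mathrm{Ber}(\eta)$ and $w$ is a suitable independent bit. Drawing $(y,w)$ and adding $w$ to the last coordinate of an LPN sample therefore produces a weak example.

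Run a putative efficient estimator on such examples with $\varepsilon=1/(20K)$. Form a test instance from a fresh sample and a uniform bit $w$. Guess $w=0$ if $q(b\mid x)\ge1/(2K)$, and $w=1$ otherwise. For LPN samples, the guess is correct with probability at least $1-2K\varepsilon-\eta>3/4$. For uniform samples, it is correct with probability $1/2$. This contradicts LPN($\eta$). ∎
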